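# Existence of Optimal Policies for Deterministic Semi-Markov Decision Processes Using Paths of Bounded Excess Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan and Adelman used infinite linear programming to prove that a semi-Markov decision process with deterministic transitions has a stationary deterministic policy that is average cost optimal from every state. We give a short, elementary proof under weaker hypotheses. We assume nonnegative costs, a continuous transition function, bounded continuous mean holding times, and a finite optimal value. We also assume that cost plus holding time is at least one and has compact level sets, and that every nonempty countable set of states can be reached from everywhere by a measurable feedback rule. The proof needs no duality, occupation measures, discounting, or measurable selection theorem, and its only compactness argument is a diagonal subsequence. If, in addition, the states communicate at uniformly bounded cost, we recover strong duality for the associated linear programs.

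## 1 Introduction

In a semi-Markov decision process (SMDP) with a Dirac's transition law, the current state and action determine the next state. Joint replenishment problems are of this kind, Adelman and Klabjan (2005). Two features make the average cost problem delicate. The transition law is in general only weakly continuous, and several decisions may be taken at the same instant, so holding times are not bounded away from zero.

Klabjan and Adelman (2004, Theorem 11) showed that such a process has a stationary deterministic policy that is optimal from every state, under compactness, continuity, and reachability conditions. Their proof builds on the linear programming approach of Hernández-Lerma and Lasserre (1994). It solves a primal program over measures and a dual program over functions, and shows that there is no duality gap. It then obtains a policy from complementary slackness and a measurable selection theorem. The other standard route to such results is the vanishing discount method, developed for weakly continuous laws in discrete time by Schäl (1993) and Feinberg, Kasyanov, and Zadoianchuk (2012). That method requires the solution of the discounted problems, a limit of their relative value functions, and again measurable selection.

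In this paper we work directly with paths. Let $J^*$ be the least possible average cost, and call the cost of a step minus $J^*$ times its duration the *excess* of the step. We first find a path whose accumulated excess is never positive. At each state we then consider the lowest ceiling under which the accumulated excess can be kept forever. Choosing actions that respect this ceiling gives a stationary rule. We need the rule only along one orbit, and since an orbit is countable, the rule is automatically measurable there. The reachability assumption brings all other states to the orbit.

The ingredients have a history. Paths of bounded excess appear in Leizarowitz (1985). Lemma 2 is a controlled version of a lemma of Peres (1988), for which Ralston (2009) gave an elementary proof, and we prove it by the block decomposition familiar from Katznelson and Weiss (1982). The ceiling is the minimum initial credit of energy games, see Chakrabarti et al. (2003) and Brim et al. (2011). Ohlmann (2023) uses a related construction for mean-payoff games on infinite graphs, with a strict threshold. The last step, steering into a set on which an optimal rule is known, is that of Klabjan and Adelman. Our contribution is to combine these ideas into a direct proof of their theorem.

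Section 2 gives the model. Sections 3 and 4 contain the whole proof of the main result, Theorem 2. Section 5, on which that proof does not depend, recovers the linear programming results for Dirac's transition laws. We do not treat the duality theory for general stochastic kernels.

## 2 Semi-Markov Control Model

The state space $X$ and the action space $A$ are Borel spaces. Each state $x$ has a nonempty Borel set $A(x)\subseteq A$ of admissible actions, and $K=\{(x,a):a\in A(x)\}$ is Borel. A pair $(x,a)\in K$ has a finite expected cost $c(x,a)$ and a finite mean holding time $\tau(x,a)$, and it leads to the state $s(x,a)$. The functions $c$, $\tau$, and $s$ are measurable. We write $w=c+\tau$.

**Definition 1.** A *policy* $\pi$ chooses an admissible action at each epoch by means of a stochastic kernel that may depend on the whole history, including past holding times. A *stationary deterministic policy* is a measurable function $f:X\to A$ with $f(x)\in A(x)$ for every $x$.

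**Definition 2.** The *average cost* of a policy $\pi$ under an initial distribution $\nu$ is
$$J(\pi,\nu)=\limsup_{n\to\infty}\frac{E^\pi_\nu\sum_{k=0}^{n-1}c(x_k,a_k)}{E^\pi_\nu\sum_{k=0}^{n-1}\tau(x_k,a_k)},$$
where a ratio with zero denominator is $+\infty$. We write $J(\pi,x)$ if $\nu$ is concentrated at $x$, and we set $J(x)=\inf_\pi J(\pi,x)$ and $J^*=\inf_{\pi,\nu}J(\pi,\nu)$.

The following assumptions hold throughout.

**Assumption B1.** *$c\ge0$, $w\ge1$, and $\tau$ is continuous with $0\le\tau\le M$ for a constant $M>0$.*

**Assumption B2.** *The set $\{(x,a)\in K:w(x,a)\le r\}$ is compact for every $r\in\mathbb R$.*

**Assumption B3.** *$s$ is continuous on $K$.*

**Assumption B4.** *$J^*<\infty$.*

All four follow from Assumptions A1–A8 of Klabjan and Adelman (2004). Assumption B1 is contained in their A2, A3, and A7, and B4 is their A5. Their A6 is weak continuity of the transition law, which for a Dirac's law is B3. Their A1 makes $w$ lower semi-continuous, so its level sets are closed. Their A8 makes $w$ strictly unbounded, so each level set lies in a compact subset of $K$. This gives B2. Their growth condition A4 is not needed.

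## 3 Paths of Bounded Excess Cost

### 3.1 Paths

A *path* is a sequence $p=(x_k,a_k)_{k\ge0}$ in $K$ with $x_{k+1}=s(x_k,a_k)$ for every $k$. Under any policy and initial distribution, the states and actions form a path almost surely. The *excess* of a state-action pair is
$$\ell=c-J^*\tau=w-(1+J^*)\tau .$$
By B1 and B2, $\ell$ is lower semi-continuous and $\ell\ge-J^*M$. For a path $p$ and $n\ge0$ let
$$C_n=\sum_{k<n}c(x_k,a_k),\qquad T_n=\sum_{k<n}\tau(x_k,a_k),\qquad S_n=C_n-J^*T_n=\sum_{k<n}\ell(x_k,a_k).$$
We write $S_n(p)$ when the path has to be named. Note that $S_0=0$, that $T_n\le nM$, and that
$$n\le\sum_{k<n}w(x_k,a_k)=S_n+(1+J^*)T_n. \tag{1}$$

### 3.2 Results

**Theorem 1.** Under Assumptions B1–B4 there are a nonempty countable set $L\subseteq X$ and a function $\phi:L\to A$ such that, for every $x\in L$, we have $\phi(x)\in A(x)$ and $s(x,\phi(x))\in L$, and the path generated by $\phi$ from $x$ satisfies $\sup_nS_n<\infty$.

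The proof uses two lemmas.

**Lemma 1.** Let $b\in\mathbb R$, and let $p^1,p^2,\dots$ be paths with $\limsup_jS_n(p^j)\le b$ for every $n$. Then a subsequence converges coordinatewise to a path $p$ with $S_n(p)\le b$ for every $n$.

*Proof.* Fix $k$. By (1) with $n=k+1$, the value of $w$ at the $k$th pair of $p^j$ is bounded in $j$. By B2 these pairs lie in a compact subset of $K$. A diagonal subsequence therefore converges in every coordinate. The limit $p$ is a path because $s$ is continuous, and $S_n(p)\le b$ because $\ell$ is lower semi-continuous. □

**Lemma 2.** There is a path with $S_n\le0$ for every $n$.

*Proof.* By Lemma 1 it suffices to find, for each $j\ge1$, a path $p^j$ with $S_n(p^j)\le n/j$ for $n=1,\dots,j$.

Suppose that for some $j$ there is none. Then every path begins with a block of some length $n\le j$ whose total excess is greater than $n/j$. A tail of a path is again a path. Hence the first $m$ steps of any path split into such blocks, followed by fewer than $j$ further steps. Since $\ell\ge-J^*M$, every path satisfies
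$$C_m-J^*T_m\ \ge\ \frac mj-D\quad\text{for every }m,\qquad\text{where }D=1+jJ^*M .$$
Take expectations under any $(\pi,\nu)$ and use $T_m\le mM$. For $m>jD$ we get
$$\frac{E^\pi_\nu C_m}{E^\pi_\nu T_m}\ \ge\ J^*+\frac{m/j-D}{mM}.$$
Thus $J(\pi,\nu)\ge J^*+1/(jM)$ for every $(\pi,\nu)$, which contradicts the definition of $J^*$. □

*Proof of Theorem 1.* Define the ceiling
$$h(x)=\inf_{p\text{ starting at }x}\ \sup_{n\ge0}S_n(p)\ \in[0,\infty].$$
Suppose that $h(x)<\infty$. Lemma 1, applied to a minimizing sequence, gives a path $p$ from $x$ with $S_n(p)\le h(x)$ for every $n$. Let $\phi(x)$ be its first action, and let $p'$ be its tail, which starts at $s(x,\phi(x))$. Then $\ell(x,\phi(x))+S_n(p')=S_{n+1}(p)\le h(x)$ for every $n$. Taking the supremum over $n$, we obtain
$$\ell(x,\phi(x))+h\bigl(s(x,\phi(x))\bigr)\le h(x). \tag{2}$$
In particular, $h$ is finite at the next state, so $\phi$ can be iterated.

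By Lemma 2 there is a state $y_0$ with $h(y_0)=0$. Put $y_{k+1}=s(y_k,\phi(y_k))$ and $L=\{y_0,y_1,\dots\}$. Along the path generated by $\phi$ from any $x\in L$, summing (2) gives $S_n\le h(x)-h(x_n)\le h(x)<\infty$. □

## 4 Optimal Policies for All States

It remains to lead every state into $L$.

**Assumption B5.** *For every nonempty countable set $L\subseteq X$ there is a measurable function $f:X\setminus L\to A$, with $f(x)\in A(x)$, under which every state outside $L$ reaches $L$ in finitely many steps.*

Assumption A9 of Klabjan and Adelman (2004) requires this for all nonempty measurable target sets, and it also bounds the cost and the duration of the trip uniformly. Their A1–A9 therefore imply B1–B5, and our main result contains their Theorem 11.

**Theorem 2.** Under Assumptions B1–B5 there is a stationary deterministic policy $f^*$ such that
$$J(f^*,x)=J(x)=J^*\qquad\text{for every }x\in X.$$

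*Proof.* Take $L$ and $\phi$ from Theorem 1, and take $f$ from B5 for this $L$. Let $f^*=\phi$ on $L$ and $f^*=f$ elsewhere. Since $L$ is countable, $f^*$ is measurable.

Fix $x\in X$. The path generated by $f^*$ from $x$ enters $L$ after finitely many steps and follows $\phi$ from then on. Hence $B=\sup_nS_n$ is finite. By (1), $n\le B+(1+J^*)T_n$, so $T_n\to\infty$. Therefore
$$J(f^*,x)=\limsup_{n\to\infty}\frac{C_n}{T_n}\le\limsup_{n\to\infty}\Bigl(J^*+\frac B{T_n}\Bigr)=J^* .$$
The inequalities $J^*\le J(x)\le J(f^*,x)$ hold by definition. □

## 5 Linear Programs and the Optimality Equation

We now recover Theorem 10 of Klabjan and Adelman (2004), which collects their linear programming results for Dirac's transition laws. We need one more consequence of their A9, obtained by taking a single state as the target.

**Assumption B6.** *There is a constant $R<\infty$ such that any state can be reached from any other in finitely many steps at total cost at most $R$.*

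The primal program minimizes $\int c\,\mathrm d\mu$ over nonnegative measures $\mu$ on $K$ with $\int w\,\mathrm d\mu<\infty$, $\int\tau\,\mathrm d\mu=1$, and
$$\mu\{(x,a):x\in Y\}=\mu\{(x,a):s(x,a)\in Y\}\qquad\text{for every Borel }Y\subseteq X. \tag{3}$$
The dual program maximizes $\rho$ over real $\rho$ and measurable $u:X\to\mathbb R$ such that $|u(x)|/w(x,a)$ is bounded on $K$ and
$$\rho\,\tau(x,a)+u(x)-u(s(x,a))\le c(x,a)\qquad\text{for every }(x,a)\in K. \tag{4}$$

**Theorem 3.** Under Assumptions B1–B6 both programs are solvable and have value $J^*$. Moreover, there are a dual optimal solution $(J^*,u)$ with $u$ bounded, a nonempty countable set $L'\subseteq X$, and a stationary deterministic policy $f'$ that is optimal from every state, such that for every $x\in L'$ we have $s(x,f'(x))\in L'$ and
$$u(x)=\min_{a\in A(x)}\{c(x,a)-J^*\tau(x,a)+u(s(x,a))\},$$
with the minimum attained at $f'(x)$.

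*Proof.* We start with the dual. Every path satisfies $S_n\ge-R$. Otherwise, appending a return trip from $x_n$ to $x_0$ would give a cycle of negative excess. A policy that repeats this cycle from $x_0$, and uses $f^*$ whenever the state is off schedule, would then have average cost below $J^*$.

It follows that the shortest path potential
$$u(x)=\inf\{S_n(p):n\ge0,\ p\text{ starts at }x\}$$
takes values in $[-R,0]$. Prefixing a step to a path shows that $(J^*,u)$ satisfies (4). To see that $u$ is measurable, consider the initial segments of length $n\ge1$ with $S_n\le t$. They form a closed subset of $K^n$, which is compact by (1) and B2. Their starting states thus form a compact set $X_{n,t}$, and $\{u<t\}=\bigcup_{n,m\ge1}X_{n,t-1/m}$ for $t\le0$.

For the primal we use the usual occupation measure argument. Let $\mu_n$ be the empirical distribution of the first $n$ pairs of the path in Lemma 2. Then $\int\ell\,\mathrm d\mu_n\le0$, and so $\int w\,\mathrm d\mu_n\le(1+J^*)M$. By B2 the sequence is tight, and by Prohorov's theorem a subsequence converges weakly to a probability measure $\mu$ on $K$. Since $\ell$ is lower semi-continuous and bounded below, $\int\ell\,\mathrm d\mu\le0$. Hence
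$$1\le\int w\,\mathrm d\mu\le(1+J^*)\int\tau\,\mathrm d\mu<\infty .$$
For bounded continuous $v$ on $X$, the $\mu_n$-integral of $v(x)-v(s(x,a))$ equals $(v(x_0)-v(x_n))/n$, which tends to zero. So $\mu$ satisfies (3), and $\mu/\int\tau\,\mathrm d\mu$ is primal feasible with cost at most $J^*$.

Integrating (4) against any primal feasible measure, and using (3), shows that no dual value exceeds any primal value. Both of our solutions are therefore optimal, with value $J^*$.

The last part is the complementary slackness argument of Klabjan and Adelman. The slack $q(x,a)=\ell(x,a)+u(s(x,a))-u(x)$ is nonnegative, and $\int q\,\mathrm d\mu=\int\ell\,\mathrm d\mu\le0$ by (3). Thus $q=0$ $\mu$-almost everywhere. Disintegrate $\mu$ into its marginal on $X$ and a stochastic kernel on $A$. Start the process from this marginal and draw the actions from this kernel. By (3) every pair $(x_k,a_k)$ has law $\mu$, so there is a path on which $q$ vanishes at every step.

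Let $L'$ be the set of states of this path, and for $x\in L'$ let $\phi(x)$ be the action taken at the first visit to $x$. Then $s(x,\phi(x))\in L'$ and $q(x,\phi(x))=0$. Together with $q\ge0$, this is the optimality equation on $L'$. Along any path generated by $\phi$ we have $S_n=u(x_0)-u(x_n)\le R$. Hence $L'$ and $\phi$ have the properties stated in Theorem 1, and the proof of Theorem 2 extends $\phi$ to the required policy $f'$. □
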